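# How Large Must Lower- and Upper-Bound Arithmetic Circuits Be for Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

When logical constraints are too hard to compile exactly, their weights can be learned from partial arithmetic circuits (ACs) that bound each probability from below and above. Known lower bounds for approximate compilation do not limit this approach: they fix the weights, whereas a learner can move to easier weights and recompile. We determine the worst-case circuit size that such a learner needs, for the squared loss and independent variables whose weights are all learned. Consider $m$ CNF queries with at most $s$ clauses each and optimal loss at most $\lambda$. To come within $\varepsilon$ of the optimal loss with a small gap between the bounds, circuits of size $\exp\big(\Omega(m\ln^2 s\cdot\sqrt{\lambda+\varepsilon}/\varepsilon)\big)$ can be necessary. This holds for $5\le m\le s^{1/300}$ and all sufficiently small $\varepsilon\ge(\ln s)^{-1/4}$. We also prove that weights and circuits with a matching exponent always exist, up to a factor in size linear in the number of variables.

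## 1 Introduction

Many neuro-symbolic systems learn by differentiating a weighted model count through an arithmetic circuit (AC). Exact circuits are often too large. The LUBAC framework of Dierckx *et al.* [2025] therefore trains on two partial circuits per query, one built from satisfying assignments and one from nonsatisfying assignments. The gap between their values certifies the prediction and enters a bound on the gradient error. Its authors suggest improving the framework by recompiling when the weights change, selecting smaller circuits, and changing how the two bounds enter the loss.

This paper asks how far such improvements can go. An inference lower bound does not answer the question, because learning only requires *some* weights that fit the data. We need a training set on which *all* good weights are hard.

Our results concern the mean squared error on $m$ CNF queries that share $n$ independent variables, all with learnable weights. Each query has at most $s$ clauses, the optimal loss is at most $\lambda$, and the allowed excess loss is $\varepsilon$. Define

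$$D=m\,(\ln s)^2\,\frac{\sqrt{\lambda+\varepsilon}}{\varepsilon}.\tag{1}$$

We make three contributions. (I) For $5\le m\le s^{1/300}$ and small $\varepsilon\ge(\ln s)^{-1/4}$, we construct training sets on which circuits of size $e^{cD}$, for a constant $c>0$, leave a gap above $0.8$ on a fifth of the queries at every $\varepsilon$-optimal weight vector. (II) In the same range, with $m\ge20$ and labels that can be fitted exactly, we show that optimising the LUBAC objective over all weights and all circuits of this size can force a true loss above $\varepsilon$. (III) For every training set, we show that some $\varepsilon$-optimal weights have circuits of size $n\,e^{O(D)}$ with any prescribed constant gap.

Hence, in the range of (I), the exponent is tight in all four parameters. It grows as $1/\sqrt\varepsilon$ when the labels can be fitted exactly, and as $1/\varepsilon$ for arbitrary labels.

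## 2 Problem Setting & Related Work

**Queries.** A query is a CNF formula $F$ over $n$ boolean variables. Weights $w\in[0,1]^n$ define a distribution $p_w$ on interpretations $x\in\{0,1\}^n$, under which each $x_i$ is independently true with probability $w_i$. The probability $P^*_w[F]$ that $F$ holds is multilinear in $w$. We write $\bar w=(\frac12,\dots,\frac12)$ and $\sigma_i=\sqrt{w_i(1-w_i)}$. The *variance* of a set of variables is the sum of their $\sigma_i^2$.

**Partial Circuits.** A d-DNNF is a circuit of conjunctions and disjunctions over literals, in which the children of a conjunction share no variable and the children of a disjunction share no model. A *lower-bound AC* computes the probability $P^{lb}_w[F]$ of a d-DNNF that implies $F$. An *upper-bound AC* computes $P^{ub}_w[F]$, which is one minus the probability of a d-DNNF that implies $\neg F$. The *size* is the number of edges of the d-DNNF, and the *gap* is $P^{ub}_w[F]-P^{lb}_w[F]$. The two circuits need not come from the same search.

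**Learning.** A training set is a list $(F_1,y_1),\dots,(F_m,y_m)$, possibly with repetitions. The labels lie in $[0,1]$ and each query has at most $s\ge3$ clauses. The true loss and the LUBAC objective are

$$\ell(w)=\frac1m\sum_q\big(P^*_w[F_q]-y_q\big)^2,$$

$$\hat\ell(w)=\frac1{2m}\sum_q\Big(\big(P^{lb}_w[F_q]-y_q\big)^2+\big(P^{ub}_w[F_q]-y_q\big)^2\Big).$$

Since each true probability lies between its bounds, $\ell\le2\hat\ell$. Let $\ell^*=\min_w\ell(w)$. We call $w$ *$\varepsilon$-optimal* if $\ell(w)\le\ell^*+\varepsilon$.

**Example 1.** *Take a single query $F$ that is neither valid nor unsatisfiable. Some model and some non-model differ in just one variable. Give all other variables their common values as weights. The remaining weight then fits any label exactly, and two circuits of size $O(n)$ have gap zero. This holds however hard $F$ is to compile.*

All implicit constants are absolute. We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables with mean at least $a$ is at most $a/2$ with probability at most $e^{-a/8}$.

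**Related Work.** Anytime bounds on weighted model counts are computed by Dubray *et al.* [2024] and Valentin *et al.* [2026]. Badreddine *et al.* [2026] compare other forms of approximate compilation, including circuits with negative parameters, which our lower bound does not cover.

The closest lower bounds are those of de Colnet and Mengel [2020] for approximate d-DNNFs and of Leland and Choi [2025] for probabilistic circuits. Both fix the distribution under which the approximation is measured. On the positive side, Maene *et al.* [2024] show that gradient estimation becomes tractable when an implicant dominates. Van Krieken *et al.* [2024] show that independent distributions satisfying a constraint with probability one must fix an implicant. We allow several fractional labels, and quantify how much randomness they can force the learner to keep.

Our constructions use rectangle covers [Bova *et al.*, 2016], the exclusion of large product sets [Gashkov and Sergeev, 2012], and the random formulas of Talagrand [1996], which O'Donnell and Wimmer [2007] used to approximate majority. Under uniform weights, Lemma 3 is a known Fourier bound [Tal, 2017]. We prove it for all weights with an encoding in the style of Razborov [1995]. The last step of Theorem 2 is the familiar link between guessing and Rényi entropy [Arikan, 1996].

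## 3 Forcing Large Circuits

This section builds the hard training set. We first give a query that is hard whenever the weights have high variance. We then give queries that can only be fitted by such weights.

### 3.1 A Query That Is Hard at All High-Variance Weights

**Lemma 1.** *Let $k$ be a sufficiently large integer and $k\le n\le e^{k/200}/100$. There is a CNF $H$ with $n$ variables, at most $2^{k-5}$ clauses and $P^*_{\bar w}[H]\ge0.9$ that has the following property. At every $w$ of total variance at least $n/16$, every lower-bound AC of size at most $e^{n/500}$ satisfies $P^{lb}_w[H]\le0.01$.*

(Proof in Appendix A.)

### 3.2 Queries That Keep the Variance High

Example 1 shows that $H$ alone does not obstruct learning. Additional queries must rule out nearly deterministic weights.

**Example 2.** *Suppose every model of $F_1$ has at least $d$ more true variables than every model of $F_2$. If both queries have probability at least $1/4$, the number of true variables is at distance at least $d/2$ from its mean with probability at least $1/4$. The variance is therefore at least $d^2/16$.*

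We apply this idea in two stages. Two separated queries, with clauses of length at most $k$, force a variance of order $k^{3/2}$. That much variance prevents the learner from concentrating on the exceptional models of a random CNF. Two further random queries can then detect a much larger variance.

**Lemma 2.** *There are constants $c_1,C_1>0$ and $\theta_0,r_0\in(0,1)$ such that the following holds. Let $k,b$ be positive integers with $\theta=k^2/b\in[k^{-1/4},\theta_0]$, and let $r\in[0,r_0]$. There are four labelled CNFs over $b$ variables, each with at most $e^{k-1}$ clauses, whose summed squared error $\mathrm{err}(w)$ satisfies:*

*(I) $\mathrm{err}(\bar w)=2r^2$;*

*(II) $\mathrm{err}(w)\ge2r^2-C_1r\theta^{3/2}$ for every $w$;*

*(III) $\mathrm{err}(w)\ge2r^2+c_1\theta(r+\theta)$ for every $w$ of variance at most $b/8$.*

(Proof in Appendix B.)

### 3.3 Combining the Two Kinds of Queries

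**Theorem 1.** *There are constants $c,\varepsilon_0>0$ such that the following holds whenever*

$$0\le\lambda\le1,\qquad 5\le m\le s^{1/300},\qquad(\ln s)^{-1/4}\le\varepsilon\le\varepsilon_0 .$$

*There is a training set of $m$ queries, with at most $s$ clauses each, $\Theta(D)$ variables and $\ell^*\le\lambda$, in which at least a fifth of the queries are copies of one formula $H$. At every $\varepsilon$-optimal $w$, every lower-bound AC for $H$ of size at most $e^{cD}$ satisfies*

$$P^{lb}_w[H]\le0.01,\qquad\text{while}\qquad P^*_w[H]\ge0.85 .$$

*Proof.* Fix a constant $C_2>\max\{2,160/(c_1r_0)\}$ and set

$$k=\lceil\ln s\rceil,\quad r=r_0\sqrt\lambda,\quad\theta'=\frac{C_2\,\varepsilon}{\sqrt{\lambda+\varepsilon}},\quad b=\Big\lfloor\frac{k^2}{\theta'}\Big\rfloor,\quad\theta=\frac{k^2}b .$$

We choose $\varepsilon_0$ last. Taking it small makes $k$ as large as needed and gives

$$k^{-1/4}\le\theta'\le\theta\le2\theta'\le2C_2\sqrt{\varepsilon_0},$$

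so $\theta$ is as small as needed. Since $\theta'\ge\sqrt{\lambda+\varepsilon}-\sqrt\lambda$, we also have

$$\theta(r+\theta)\ge r_0\theta'(\sqrt\lambda+\theta')\ge r_0C_2\,\varepsilon.\tag{2}$$

Take $g=\lceil m/40\rceil\le m/5$ disjoint blocks of $b$ variables, and place the four queries of Lemma 2 on each block. The number of variables is $n=gb=\Theta(D)$, and

$$k\le n\le e^{k/300}k^{9/4}\le e^{k/200}/100 .$$

The other $m-4g\ge m/5$ queries are copies of the formula $H$ of Lemma 1 on all $n$ variables, with label $y_H=P^*_{\bar w}[H]$. Every query has at most $s$ clauses, and $\ell^*\le\ell(\bar w)=2gr^2/m\le\lambda$.

Let $w$ be $\varepsilon$-optimal, so that $\ell(w)\le\ell(\bar w)+\varepsilon$. Suppose at least half of the blocks have variance at most $b/8$. For small $\theta$, Lemma 2 and (2) give

$$\ell(w)-\ell(\bar w)\ge\frac gm\Big(\frac{c_1}2\theta(r+\theta)-C_1r\theta^{3/2}\Big)\ge\frac{c_1}{160}\theta(r+\theta)>\varepsilon,$$

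a contradiction. The total variance is thus at least $n/16$. Lemma 1 gives the first inequality, with $c$ chosen so that $cD\le n/500$.

By parts (I) and (II) of Lemma 2,

$$\tfrac15\big(P^*_w[H]-y_H\big)^2\le\varepsilon+C_1\theta^{3/2}\le\tfrac1{2000}$$

for small $\varepsilon_0$. Hence $P^*_w[H]\ge y_H-0.05\ge0.85$. ∎

The circuit in Theorem 1 may depend on $w$, so the bound survives any amount of recompilation. It also holds whichever optimiser or surrogate loss produced $w$, and even if an exact upper bound is provided for free.

A learner might hope to find good weights without being able to certify them. Corollary 1 shows that optimising the LUBAC objective does not achieve this.

**Corollary 1.** *In Theorem 1, take $\lambda=0$ and $m\ge20$, so that $\ell^*=0$. Consider all choices of weights together with ACs of size at most $e^{cD}$. Every choice has $\hat\ell>\varepsilon/2$. Every choice whose $\hat\ell$ is within $0.1$ of the smallest attainable value has true loss $\ell>\varepsilon$.*

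*Proof.* For $m\ge20$, at least four fifths of the queries are copies of $H$. If $\ell(w)\le\varepsilon$, their lower bounds alone give $\hat\ell\ge\frac45\cdot\frac12\cdot0.89^2>0.31$. Together with $\hat\ell\ge\ell/2$, this proves the first claim.

Now let $w\in\{0,1\}^n$ be a model of $H$. Circuits that classify just this interpretation have size $O(n)\le e^{cD}$ and gap zero at $w$. They achieve $\hat\ell\le\frac15+0.1^2=0.21$, which proves the second claim. ∎

Under this size budget, the objective thus prefers a single interpretation to the weights that generated the labels.

## 4 Learning with Circuits of Matching Size

This section shows that the exponent in Theorem 1 cannot be increased. We penalise uncertainty with

$$R(w)=\sum_i\sigma_i$$

and study the minimisers of $\ell+\mu R$.

### 4.1 Analysis of Second Derivatives

The penalty is concave, so at a minimiser the curvature of the loss must compensate for it. CNF queries have little curvature available.

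**Lemma 3.** *For every CNF $F$ with at most $s\ge3$ clauses and every $w$,*

$$\sum_{i\ne j}\sigma_i^2\sigma_j^2\left|\frac{\partial^2P^*_w[F]}{\partial w_i\,\partial w_j}\right|\le40\ln^2s .$$

(Proof in Appendix C.)

**Lemma 4.** *If $\mu>0$ and $w$ minimises $\ell+\mu R$ over $[0,1]^n$, then*

$$R(w)\le2m+36\ln s\,\Big(m\sqrt{\ell(w)}\big/\mu\Big)^{1/2}.$$

(Proof in Appendix D.)

### 4.2 From Regularised Weights to Small Circuits

**Theorem 2.** *There is a constant $C$ such that the following holds for every training set with $\ell^*\le\lambda$ and all $\varepsilon,\gamma\in(0,1]$. Some $\varepsilon$-optimal $w$ puts probability at least $1-\gamma$ on at most $\gamma^{-2}e^{CD}$ interpretations. At this $w$, every query has lower- and upper-bound ACs of size $O(n\gamma^{-2}e^{CD})$ with gap at most $\gamma$.*

*Proof.* Let $\Phi(\mu)=\min_w(\ell(w)+\mu R(w))$, attained at $w_\mu$. The function $\Phi$ is continuous and nondecreasing, and $\Phi(0)=\ell^*$. Put $\alpha=36\ln s\,(m\sqrt{\lambda+\varepsilon})^{1/2}$.

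Suppose $\Phi(\mu)\le\ell^*+\varepsilon$. For $0<\nu\le\mu$ we have $\ell(w_\nu)\le\lambda+\varepsilon$, so Lemma 4 gives $R(w_\nu)\le2m+\alpha/\sqrt\nu$. Therefore

$$\Phi(\nu)-\Phi(\nu/4)\le\tfrac34\nu\,R(w_{\nu/4})\le\tfrac32\big(m\nu+\alpha\sqrt\nu\big).$$

Summing over $\nu=\mu,\mu/4,\mu/16,\dots$ yields

$$\Phi(\mu)-\ell^*\le2m\mu+3\alpha\sqrt\mu.\tag{3}$$

Let $\mu_0=\min\{\varepsilon/(4m),\varepsilon^2/(36\alpha^2)\}$. For $\mu<\mu_0$, the right side of (3) is below $\varepsilon$. Thus $\Phi$ never equals $\ell^*+\varepsilon$ before $\mu_0$, and continuity gives $\Phi(\mu_0)\le\ell^*+\varepsilon$. It follows that $w=w_{\mu_0}$ is $\varepsilon$-optimal and, since $D\ge m$, that $R(w)\le\varepsilon/\mu_0=O(D)$.

Next,

$$\sum_x\sqrt{p_w(x)}=\prod_i\big(\sqrt{w_i}+\sqrt{1-w_i}\big)=\prod_i\sqrt{1+2\sigma_i}\le e^{R(w)}.$$

Let $N=\gamma^{-2}e^{2R(w)}$. At most $N$ interpretations have probability at least $1/N$. The others have total probability at most $N^{-1/2}e^{R(w)}=\gamma$.

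For each query, split the retained interpretations into models and non-models. The disjunction of each group is a d-DNNF of size $O(nN)$, and these give the two ACs. ∎

For fixed $m$, $\varepsilon$ and $\gamma$, size $n\,s^{O(\ln s)}$ therefore suffices for learning. In contrast, inference at prescribed weights can require size $\exp(s^{\Omega(1)})$, by Lemma 1 at $\bar w$. The circuits of Theorem 2 simply list the most probable interpretations. In the range of Theorem 1, caching and decomposition can thus improve the worst-case exponent by at most a constant factor.

## 5 Conclusions

We showed that learning from lower- and upper-bound ACs, with squared loss and freely learnable independent weights, has worst-case size exponent $\Theta(m\ln^2s\cdot\sqrt{\lambda+\varepsilon}/\varepsilon)$ in the range of Theorem 1. Choosing the weights can save much of the cost of inference, but no recompilation or circuit selection strategy can go below this bound.

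The lower bound is asymptotic, and its constants are far from practical sizes. The upper bound is an existence result about training loss. It gives no efficient optimiser, as fitting even one query with label $1$ includes satisfiability. Future work can address two to four queries, smaller $\varepsilon$, and queries with projected variables.

## A Proof of Lemma 1

**Choosing $H$.** Let $t=100n$. Call a set of assignments *separated* if their pairwise Hamming distances exceed $n/100$. A *grid* is a product $A\times B$, where $A$ and $B$ are separated sets of $t$ assignments to the two sides of a partition of the variables. There are at most $2^{n+nt}\le e^{71n^2}$ grids.

Draw $2^{k-5}$ independent clauses, each on a uniformly random $k$-set of variables with uniformly random signs. A given interpretation falsifies such a clause with probability $2^{-k}$. Two points of a grid both falsify it with probability at most $2^{-k}e^{-k/100}$. As $t^2\le e^{k/100}$, Bonferroni's inequality shows that some point of the grid falsifies it with probability at least

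$$t^22^{-k}-\tfrac12t^42^{-k}e^{-k/100}\ge t^22^{-k-1}.$$

A given grid therefore consists of models with probability at most $e^{-t^2/64}\le e^{-156n^2}$.

The expected value of $1-P^*_{\bar w}[H]$ is at most $1/32$, so $P^*_{\bar w}[H]<0.9$ has probability at most $5/16$. By a union bound, we can fix $H$ with $P^*_{\bar w}[H]\ge0.9$ whose models contain no grid.

**Covering a circuit by rectangles.** Fix $w$ of total variance $V\ge n/16$, and a satisfiable d-DNNF of size $S$ that implies $H$. Remove constants and make the gates binary. Then smooth the circuit by inserting factors $x_i\vee\neg x_i$, so that the root mentions all variables and the children of each disjunction mention the same variables. The result has $O(nS)$ gates.

Every model has a proof tree, which selects one true child at each disjunction and both children at each conjunction. For a gate $v$, consider the models having a proof tree through $v$. Exchanging the subtrees below $v$ shows that they form a product $A_v\times B_v$, over the variables below $v$ and the remaining variables.

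Descend any proof tree, moving at each conjunction to the child whose variables have larger variance. Stop when this variance is first at most $2V/3$. This happens because a leaf has variance at most $1/4$, and the variance at the stopping gate exceeds $V/3$. Hence the circuit's models are covered by $O(nS)$ products, each contained in the models of $H$ and each with variance at least $n/48$ on both sides.

**Bounding each rectangle.** None of these products contains a grid, so one of its sides has no separated subset of size $t$. A maximal separated subset shows that this side is covered by fewer than $t$ Hamming balls of radius $n/100$.

The distance from the centre of a ball is a sum of independent indicators. Its mean is at least the variance of the side, hence at least $n/48$. Each ball thus has probability at most $e^{-n/384}$, and

$$P^{lb}_w[H]\le O(n^2S)\,e^{-n/384}\le0.01$$

for $S\le e^{n/500}$ and large $n$. ∎

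## B Proof of Lemma 2

Taking $\theta_0$ small makes $k$ large, and $k^2\le b\le k^{9/4}$. Let $V$ be the variance of the $b$ variables. Here a *random clause* over a set of variables is the disjunction of $k$ of them, unnegated, drawn uniformly with replacement. An interpretation with a fraction $z$ of false variables in that set falsifies it with probability $z^k$.

**Step 1: forcing some variance.** Let $d=\lceil k^{3/4}\rceil$ and $X=\sum_{i\le d^2}x_i-d^2/2$. Draw $\lceil2^ke^{k/d}\rceil\le e^{k-1}$ random clauses over the first $d^2$ variables. Each is falsified by $x$ with probability $2^{-k}(1-2X/d^2)^k$.

If $X\le d/4$, this is at least $2^{-k}e^{-2k/(3d)}$. Then $x$ satisfies all clauses with probability at most $\exp(-e^{k/(3d)})=o(2^{-d^2})$. If $X\ge3d/4$, then $x$ falsifies some clause with probability at most $2e^{-k/(2d)}=o(1)$. By the central limit theorem, $X\ge3d/4$ has probability above $0.06$ under $\bar w$.

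We can therefore fix a CNF $A^+$ with $P^*_{\bar w}[A^+]\ge1/20$ whose models all have $X>d/4$. Negating every literal gives $A^-$, whose models all have $X<-d/4$. Label both with their probability under $\bar w$.

If both have probability at least $1/40$ under $w$, the argument of Example 2 gives

$$V\ge\mathrm{Var}_w(X)\ge V_0:=d^2/640 .$$

Thus $V<V_0$ implies a squared error of at least $1/1600$ on these two queries.

**Step 2: a random CNF whose probability cannot be inflated.** Let $T$ consist of $M=2^{k+1}$ random clauses over all $b$ variables. Put $\Lambda(x)=Mz(x)^k$, where $z(x)$ is the fraction of false variables, and $a(w)=\mathbb E_w\,e^{-\Lambda(x)}$. We show that some $T$ satisfies

$$P^*_w[T]\le a(w)+O(1/k)\ \text{ whenever }V\ge V_0,\qquad P^*_{\bar w}[T]\ge a(\bar w)-O(1/k).\tag{4}$$

First fix $w$ with $V\ge V_0/2$, and let $t=k^5$. Call $x'$ *good* if $\sum_{i:x'_i=1}(1-w_i)\ge V/2$. This sum has mean $V$, so $x'\sim p_w$ is good except with probability $e^{-V/8}$.

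Fix a good $x'$ and draw $x\sim p_w$. Except with probability $e^{-V/16}$, at least $V/4$ variables are true in $x'$ and false in $x$. In that case, a random clause conditioned on being falsified by $x$ is also falsified by $x'$ with probability at most $e^{-kV/(4b)}$. Since $kV/b=\Omega(k^{1/4})$, for large $k$ we have

$$t\,e^{-V/16}\le1/k,\qquad t\,e^{-kV/(4b)}\le1/k.\tag{5}$$

Let $Z$ be the $p_w$-probability of the good models of $T$. Draw $x^{(1)},\dots,x^{(t)}$ independently from $p_w$. Let $\Lambda_j$ be $M$ times the probability that a random clause is falsified by $x^{(j)}$ and by no earlier sample. The clauses of $T$ are independent, so

$$\mathbb E_T\,Z^t\le\mathbb E\prod_{j=1}^t\mathbf 1[x^{(j)}\text{ is good}]\,e^{-\Lambda_j}.$$

Given any good earlier samples, (5) shows that $\Lambda_j\ge(1-1/k)\Lambda(x^{(j)})$ except with probability $1/k$. By convexity, $e^{-(1-1/k)\Lambda}\le e^{-\Lambda}+1/k$. The conditional expectation of the $j$-th factor is thus at most $a(w)+2/k$. Markov's inequality gives

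$$\Pr_T\big[Z\ge a(w)+3/k\big]\le\Big(\frac{a(w)+2/k}{a(w)+3/k}\Big)^t\le e^{-k^4/2}.$$

Outside this event, $P^*_w[T]\le Z+e^{-V/8}\le a(w)+4/k$.

Take a union bound over those $w$ with $V\ge V_0/2$ whose entries are multiples of $1/(bk)$. There are at most $(bk+1)^b=e^{o(k^3)}$ of them. Rounding any weight vector to such multiples changes $V$, $a(w)$ and $P^*_w[T]$ by at most $1/k$ each. Hence the first part of (4) fails with probability at most $1/k$.

For $p\in[0,1]$ we have $(1-p)^M\ge e^{-Mp}(1-Mp^2)\ge e^{-Mp}-1/M$. So $\mathbb E_TP^*_{\bar w}[T]\ge a(\bar w)-1/M$. Some $T$ satisfying the first part of (4) therefore has $P^*_{\bar w}[T]\ge a(\bar w)-1/M-1/k$. Fix it as $T^+$, and obtain $T^-$ by negating every literal.

**Step 3: detecting the variance.** Let $u=k(1-2z(x))$, so that $\Lambda=2(1-u/k)^k$. Define $\varphi(u)=\exp(-2e^{-u})$. This function has positive derivative, each of its derivatives is bounded, and $\kappa:=\varphi''(0)=2e^{-2}>0$.

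Uniformly in $x$,

$$e^{-\Lambda}=\varphi(u)+O(\ln^2k/k).$$

For $|u|\le\ln k$, this follows from $(1-u/k)^k=e^{-u}(1+O(\ln^2k/k))$. For other $u$, monotonicity shows that both sides are within $O(1/k)$ of the same value, $0$ or $1$. The error is $O(\theta^{3/2})$ because $\theta\ge k^{-1/4}$.

Let $h=\mathbb E_wu$ and $v=\mathrm{Var}_w(u)=4\theta V/b\le\theta$. Hoeffding's inequality gives $\mathbb E_w|u-h|^3=O(\theta^{3/2})$. For $V\ge V_0$, Taylor's theorem and (4) yield

$$P^*_w[T^\pm]\le\varphi(\pm h)+\tfrac v2\varphi''(\pm h)+O(\theta^{3/2}),$$

$$\bar p:=P^*_{\bar w}[T^\pm]=\varphi(0)+\tfrac\theta2\kappa+O(\theta^{3/2}).$$

Write $e_\pm=\bar p-P^*_w[T^\pm]$, $G=e_+^2+e_-^2$ and $\hat h=\min\{|h|,1\}$. The function $\psi(h)=\varphi(h)+\varphi(-h)$ is even and bounded, with bounded derivatives. Hence $\psi(h)=2\varphi(0)+O(\hat h^2)$ and $\psi''(h)=2\kappa+O(\hat h^2)$, which gives

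$$e_++e_-\ge\kappa(\theta-v)-O(\hat h^2+\theta^{3/2}).$$

Moreover,

$$\max\{e_+,e_-\}\ge\varphi(0)-\varphi(-|h|)-O(\theta)\ge\Omega(\hat h)-O(\theta),$$

so $\hat h^2=O(G+\theta^2)$. For some constant $K>0$ and every $w$ with $V\ge V_0$, we conclude that

$$e_++e_-+KG\ge\kappa(\theta-v)-O(\theta^{3/2}).\tag{6}$$

**Step 4: the error.** The four queries are $A^\pm$ and $T^\pm$. Label both $T^\pm$ with $\bar p+r$, and take $r_0=\min\{1/(4K),1/80\}$. These labels lie in $[0,1]$, and (I) holds.

If $V<V_0$, Step 1 gives $\mathrm{err}(w)-2r^2\ge1/3200$. This implies (II), and also (III) provided $c_1\le1/6400$.

If $V\ge V_0$, then

$$\mathrm{err}(w)-2r^2\ge2r(e_++e_-)+G\ge2r(e_++e_-+KG)+G/2.\tag{7}$$

Now (6) and $v\le\theta$ give (II). If also $V\le b/8$, then $v\le\theta/2$, and the left side of (6) is at least $\kappa\theta/4$ for small $\theta_0$. Since $G\le2$, that side is at most $(1+K)\sqrt{2G}$. Hence $G=\Omega(\theta^2)$, and (7) gives (III). ∎

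## C Proof of Lemma 3

By continuity, assume that all weights lie in $(0,1)$. Delete tautological clauses and order the others. Let $x^i$ be $x$ with variable $i$ flipped, and let $a_i(x)$ be the probability of the value opposite to $x_i$.

For a non-model $x$, let $C(x)$ be its first falsified clause, and define $W(x)$ so that this clause is falsified with probability $e^{-W(x)}$. For a model, put $C(x)=\emptyset$ and $W(x)=0$. We write $i\in C(x)$ if variable $i$ occurs in the clause. The inequality $1-p\le\ln(1/p)$ and a union bound give

$$\sum_{i\in C(x)}a_i(x)\le W(x),\qquad\Pr[W>\tau]\le s\,e^{-\tau}.$$

Integrating the tail and using $\ln s\ge1$, we obtain

$$\mathbb EW\le2\ln s,\qquad\mathbb EW^2\le5\ln^2s,\qquad\mathbb E(W-2\ln s)_+\le1/s .$$

The derivative in $w_i,w_j$ is the expected second difference of $F$, over assignments $\rho$ to the other variables. This difference has absolute value at most $2$, and it vanishes unless $F|_\rho$ depends on both variables.

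Suppose $F|_\rho$ depends on both. The first clause not satisfied by $\rho$ then contains at least one of them, say $i$. There are two cases.

(a) The clause also contains $j$. The extension $x$ of $\rho$ that falsifies it has $i,j\in C(x)$.

(b) The clause does not contain $j$. Choose $x_i$ to falsify it. The formula must depend on $j$ at the opposite value of $x_i$, so we can choose $x_j$ such that $x^i$ is a non-model that becomes a model when $j$ is flipped. Then $i\in C(x)$ and $j\in C(x^i)$.

The triple $(x,i,j)$ determines $\rho$, and $\sigma_i^2\sigma_j^2\Pr[\rho]=p_w(x)a_i(x)a_j(x)$. Summed over unordered pairs and $\rho$, these terms total at most $\mathbb EW^2\le5\ln^2s$ in case (a). In case (b), they total at most $\sum_{x'}\omega(x')W(x')$, where

$$\omega(x')=\sum_{(x,i):\ i\in C(x),\ x^i=x'}p_w(x)\,a_i(x).$$

The total mass of $\omega$ is at most $\mathbb EW$. Each summand is at most $p_w(x')$. Each clause contributes at most one summand, since $i$ must be its only variable whose literal is true under $x'$. Thus $\omega\le s\,p_w$, and

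$$\sum_{x'}\omega(x')W(x')\le2\ln s\cdot\mathbb EW+s\,\mathbb E(W-2\ln s)_+\le5\ln^2s .$$

Adding the two cases, and multiplying by $2$ for the second difference and by $2$ for ordered pairs, gives $40\ln^2s$. ∎

## D Proof of Lemma 4

All indices $i,j$ below range over variables with weights in $(0,1)$. Write $P_q=P^*_w[F_q]$. We have $d^2\sigma_i/dw_i^2=-1/(4\sigma_i^3)$ and

$$\nabla^2\ell=\frac2m\sum_q\Big(\nabla P_q\nabla P_q^{\top}+(P_q-y_q)\nabla^2P_q\Big).$$

Define

$$B_{ij}=(\sigma_i\sigma_j)^{3/2}\,\frac2m\sum_q(P_q-y_q)\frac{\partial^2P_q}{\partial w_i\,\partial w_j}.$$

By multilinearity, $B$ has zero diagonal. Lemma 3 and the Cauchy–Schwarz inequality give

$$\sum_{i\ne j}\sqrt{\sigma_i\sigma_j}\,|B_{ij}|\le80\ln^2s\,\sqrt{\ell(w)}.\tag{8}$$

Fix a set $J$ of indices. Consider the vectors $\xi$ supported on $J$ for which the direction $(\sigma_i^{3/2}\xi_i)_i$ is orthogonal to all $m$ gradients $\nabla P_q$. They form a subspace of dimension at least $|J|-m$. The second derivative of $\ell+\mu R$ in each such direction is nonnegative, which means

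$$\xi^\top B\xi\ge\tfrac\mu4\|\xi\|^2 .$$

The orthogonal projection $\Pi$ onto this subspace is supported on $J\times J$ and has entries in $[-1,1]$. Hence

$$\sum_{i,j\in J}|B_{ij}|\ge\mathrm{tr}(B\Pi)\ge\tfrac\mu4(|J|-m).\tag{9}$$

Let $R'=\sum_i\sqrt{\sigma_i}\ge R(w)$. If $R'\le2m$, we are done. Otherwise, include each $i$ in $J$ independently with probability $2m\sqrt{\sigma_i}/R'\le1$, so that $\mathbb E|J|=2m$. Take expectations in (9). The zero diagonal and (8) give

$$\frac{4m^2}{R'^2}\cdot80\ln^2s\,\sqrt{\ell(w)}\ge\frac{\mu m}4 .$$

Thus $R'^2\le1280\,m\ln^2s\,\sqrt{\ell(w)}/\mu$, and $1280<36^2$. ∎
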